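\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\He}{He}
\allowdisplaybreaks

\title{A large-$N$ lower bound on the volume of\\ tensor rank decompositions of every tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obster and Sasakura measured the number of approximate rank-$R$ decompositions of a real tensor by a volume, and computed its average over tensors of unit norm up to a constant $G_R$. We show that, to exponential order in large dimension, this average is also the minimum. We fix the degree $K\geq2$, use the measure that is flat in the weights, and let $N\to\infty$. Let $N_Q$ be the dimension of the tensor space. If $N_Q/N\ll R\leq(1-3K^2/N)N_Q$ and the error allowance is fixed, then \emph{every} unit tensor has at least $e^{-o(N_Q)}$ times the average volume. If also $R\geq (N_Q/N)\log^5N$, the bound is uniform in the allowance. We evaluate $G_R$ in this range to the same accuracy. Two examples mark the limits of the result. When $R/N_Q$ tends to a number in $(0,1)$, rank-one tensors exceed the average by an explicit exponential factor, and no tensor does better. When the decompositions have at most $\beta N_Q$ parameters, with $\beta<1$ fixed, the volume at small allowance is zero for all but an exponentially small fraction of tensors. Both symmetric and non-symmetric tensors are treated.
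\end{abstract}

\section{Introduction}
In the canonical tensor model (CTM) of quantum gravity~\cite{Sas}, a spatial geometry is encoded in a real symmetric tensor. One way to read the geometry off is to write the tensor as a sum of rank-one terms and to regard each term as a point~\cite{KOS}. In practice such a decomposition is only approximate, so one wants to know how many decompositions fit a given tensor $Q$. Obster and Sasakura~\cite{OS} made this precise by means of the volume
\begin{equation}\label{eq:V}
\V_R(Q,\Delta)=\int\prod_{i=1}^R\dd\lambda_i\,\dd\phi^i\;
\Theta\Big(\Delta-\Big\|Q-\sum_{i=1}^R\lambda_i(\phi^i)^{\otimes K}\Big\|^2\Big).
\end{equation}
Here $\lambda_i\in\mathbb R$, the $\phi^i$ run over a unit hemisphere in $\mathbb R^N$, and $\Theta$ is the step function. Their measure allows an extra factor $|\lambda_i|^{w-1}$. We take $w=1$ throughout, which is the case they studied numerically.

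The main result of~\cite{OS} expresses the mean $\Z_R(\Delta)$ of~\eqref{eq:V} over $\|Q\|=1$ as a hypergeometric expression times a constant $G_R$. It leaves two questions open:
\begin{itemize}
\item What does the mean say about one given tensor?
\item How large is $G_R$? It was computed in~\cite{OS} for $R=1$, and otherwise estimated by Monte Carlo sampling.
\end{itemize}

A mean bounds most values from above, but in general it gives no lower bound, even for a typical value. Symmetry does not help, since rotations of the tensor space do not preserve the rank. Our central result is that the mean is nevertheless a lower bound for all tensors at once. Fix $K\geq2$ and $\Delta>0$, let $N_Q$ be the dimension of the tensor space, and let $N\to\infty$. We prove that
\begin{equation}\label{eq:intro}
\inf_{\|Q\|=1}\V_R(Q,\Delta)=e^{-o(N_Q)}\,\Z_R(\Delta)
\quad\text{if}\quad \frac{N_Q}{N}\ll R\leq\Big(1-\frac{3K^2}{N}\Big)N_Q .
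\end{equation}
In this range a random tensor is therefore as hard to approximate, in the sense of volume, as the worst one. If in addition $R\geq(N_Q/N)\log^5N$, the error in~\eqref{eq:intro} does not depend on $\Delta$, so the bound survives in the limit of exact decompositions. In the range of~\eqref{eq:intro} we also find $G_R$ up to a factor $e^{o(N_Q)}$, which makes the right-hand side explicit.

The statement cannot be improved to a two-sided one for all tensors. When $R/N_Q\to\alpha\in(0,1)$, we determine the supremum over $Q$, and it is exponentially larger than the mean. The scale $N_Q/N$ cannot be lowered either: for $R\leq\beta N_Q/N$ with $\beta<1$, and small $\Delta$, the volume of a typical tensor is zero. For $K\geq 3$ this scale is asymptotically the generic rank~\cite{AH}.

Earlier comparisons between worst-case and typical tensors concern the existence of a decomposition. The maximal rank is at most twice the generic rank~\cite{BT}, and for non-symmetric tensors of degree three the two are asymptotically equal~\cite{BM}. Worst-case bounds for approximation are given in~\cite{KT,ERV}. As for volumes, the probability that a random symmetric tensor lies near one of rank one is computed in~\cite{CLR}. The analogue of $G_R$ for $K=3$ and $w=N/3$ has been studied perturbatively and numerically~\cite{LS,OS20}. We know of no earlier bound on~\eqref{eq:V} that holds for every tensor with the correct exponent.

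The proof rests on the fact that the overlap of \emph{any} tensor with a random rank-one tensor has at least Gaussian square-exponential moments, with an asymptotically sharp constant. We obtain this by combining Mehler's formula with an identity of Newman and Shapiro and of Reznick~\cite{NS,Rez}. A related inequality for even moments within one Wiener chaos was proved in~\cite{AMMP}, which here would cover only traceless tensors. We then estimate the probability that matching pursuit~\cite{MZ} succeeds when its directions are drawn at random.

Section~\ref{sec:setup} rewrites the volumes as measures on the tensor space, and section~\ref{sec:lower} bounds these measures from below. Section~\ref{sec:G} evaluates $G_R$ and completes the proof of~\eqref{eq:intro}. The two limiting examples are in section~\ref{sec:limits}, non-symmetric tensors in section~\ref{sec:generic}, and a discussion in section~\ref{sec:conclusion}. Appendix~\ref{app:lemmas} proves three lemmas, and appendix~\ref{app:formulae} states the standard facts (F1)--(F6) that we use.

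\section{Individual and average volumes}\label{sec:setup}
Until section~\ref{sec:generic}, tensors belong to ${\rm Sym}^K(\mathbb R^N)$, with the Euclidean inner product of $(\mathbb R^N)^{\otimes K}$. We write
\[
M:=N_Q=\binom{N+K-1}{K},\qquad R_*:=\frac MN .
\]
The degree $K\geq2$ is fixed and $N$ is large. Positive constants $c,C$ depend only on $K$ unless stated otherwise, and may change from line to line. Error terms $o(M)$ refer to $N\to\infty$ and never depend on the tensor. The closed ball with centre $S$ and radius $\delta$ is $\B(S,\delta)$, and $\omega_m$ is the volume of the unit ball in $\mathbb R^m$. The regulator of~\cite{OS} can be removed by monotone convergence, so we work directly with~\eqref{eq:V}.

Let $\phi$ be uniform on $S^{N-1}$, and let $\theta_1,\theta_2,\dots$ be independent copies of the unit tensor $\theta=\phi^{\otimes K}$. Define a measure on the tensor space by
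\[
\mu_R(E):=\E\int_{\mathbb R^R}\mathbf 1_E\Big(\sum_{i=1}^R\lambda_i\theta_i\Big)\dd\lambda .
\]
It satisfies
\begin{equation}\label{eq:conv}
\mu_{R+R'}=\mu_R*\mu_{R'},\qquad \mu_R(sE)=s^R\mu_R(E)\quad(s>0).
\end{equation}

Let $1\leq R<M$. A nonzero form vanishes only on a null set, so $\theta_1,\dots,\theta_R$ are almost surely linearly independent. Put $D_R:=\det(\theta_i\cdot\theta_j)^{1/2}$, and let $\Pi_R$ project onto the orthogonal complement of their span. The sign of $\phi$ can be absorbed in $\lambda$. If $A$ is the area of the hemisphere, integration over the $\lambda_i$ therefore gives
\begin{equation}\label{eq:slice}
\V_R(Q,\Delta)=A^R\mu_R\big(\B(Q,\sqrt\Delta)\big)
=A^R\omega_R\,\E\Big[D_R^{-1}\big(\Delta-\|\Pi_RQ\|^2\big)_+^{R/2}\Big].
\end{equation}
In terms of $g_R:=\E D_R^{-1}$, the constant $G_R$ and the centred volume $\C_R$ of~\cite{OS} are
\begin{align}
G_R&:=A^R\int e^{-\|S\|^2}\dd\mu_R(S)=(\sqrt\pi A)^Rg_R,\label{eq:G}\\
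\C_R(\Delta)&:=\V_R(0,\Delta)=A^Rg_R\,\omega_R\,\Delta^{R/2}.\label{eq:C}
\end{align}

The average of Lebesgue measure over all $R$-dimensional subspaces is rotation invariant and gives mass $\omega_R\delta^R$ to $\B(0,\delta)$. Hence it has the density
\[
k_R(S):=\frac{R\,\omega_R}{M\omega_M}\,\|S\|^{R-M}.
\]
The squared distance $B_R$ from a unit vector to a random such subspace has the beta distribution with parameters $\frac{M-R}2,\frac R2$. Thus
\begin{equation}\label{eq:beta}
\int_{\B(S,\sqrt\Delta)}k_R=\omega_R\,\E\big(\Delta-\|S\|^2B_R\big)_+^{R/2}.
\end{equation}
Averaging~\eqref{eq:slice} over the unit sphere and comparing with~\eqref{eq:beta}, we find for any unit $Q$
\begin{equation}\label{eq:Z}
\Z_R(\Delta)=A^Rg_R\,\omega_R\,\E(\Delta-B_R)_+^{R/2}=A^Rg_R\int_{\B(Q,\sqrt\Delta)}k_R .
\end{equation}
This is the hypergeometric formula of~\cite{OS} at $w=1$, in integral form.

We must therefore compare $\mu_R$ with $g_Rk_R\,\dd S$. We will bound $\mu_R$ from below and $g_R$ from above, both in terms of
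\begin{equation}\label{eq:H}
H_R:=\prod_{t=0}^{R-1}\Big(1-\frac tM\Big)^{-1/2}.
\end{equation}

\section{Derivation of the lower bound}\label{sec:lower}
We first treat a single term. We then use a short decomposition to reach any tensor, and finally add the remaining terms one at a time.

\begin{proposition}\label{prop:one}
There is a constant $c_0>0$ such that, for all large $N$ and every unit tensor $S$, the variable $Y=\sqrt M\,S\cdot\theta$ has the following properties.

(a) For $0\leq\tau\leq1$,
\[
\E\, e^{(1-\tau)Y^2/2}\geq\Big(1-\frac1N\Big)\big(\tau+N^{-1/4}\big)^{-1/2}.
\]

(b) For $N^{-1/4}\leq\varepsilon\leq\frac14$ there is a $y\in[c_0\varepsilon^3N,\,N^{3/2}]$ with
\[
\Prob(Y^2\geq y)\geq e^{-(1/2+3\varepsilon)y}.
\]
\end{proposition}

\begin{proof}
{\bf Step one}: a general inequality.\\
Let $x$ be a standard Gaussian vector in $\mathbb R^N$, and set $\phi=x/|x|$ and $X=S\cdot x^{\otimes K}/\sqrt{K!}$. The form $X$ has norm one in the sense of lemma~\ref{lem:monic}. That lemma gives, for the monic Hermite polynomials and any $b>0$,
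\[
\E\He_k(\sqrt b\,X)^2\geq b^kk!.
\]
Let $0<\varepsilon\leq\frac14$, and let $E$ be the event $(|x|^2/N)^K\leq1+\varepsilon$. The chi-square tail bound gives $\Prob(E^c)\leq e^{-c\varepsilon^2N}$. Since $M\geq N^K/K!$, we have $X^2\leq(1+\varepsilon)Y^2$ on $E$.

For a polynomial $f(x)$ of degree $Kk$, Cauchy--Schwarz and (F2) give
\[
\E[f^2\mathbf 1_{E^c}]\leq3^{Kk}\,\Prob(E^c)^{1/2}\,\E f^2 .
\]
Hence there is a $c_1>0$ such that, for all $k\leq m:=\lfloor c_1\varepsilon^2N\rfloor$,
\[
\E\big[\He_k(\sqrt b\,X)^2\mathbf 1_E\big]\geq\big(1-e^{-c_1\varepsilon^2N}\big)b^kk!.
\]
All terms in Mehler's formula (F1) are nonnegative. Keeping those with $k\leq m$, we obtain for $0\leq z<1$
\begin{equation}\label{eq:master}
\E\exp\Big(\frac{(1+\varepsilon)bz}{1+z}\,Y^2\Big)
\geq\big(1-e^{-c_1\varepsilon^2N}\big)\sqrt{1-z^2}\,\sum_{k=0}^m(bz)^k .
\end{equation}

{\bf Step two}: proof of (a).\\
Take $\varepsilon=N^{-1/4}$ and $b=1$, and define $z$ by $\frac{1-z}{1+z}=\frac{\tau+\varepsilon}{1+\varepsilon}$. The coefficient of $Y^2$ in~\eqref{eq:master} is then $(1-\tau)/2$. The right-hand side equals
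\[
\big(1-e^{-c_1\sqrt N}\big)\big(1-z^{m+1}\big)\sqrt{\frac{1+\varepsilon}{\tau+\varepsilon}} .
\]
Since $1-z\geq\varepsilon/2$, we have $z^{m+1}\leq e^{-c_1N^{1/4}/2}$, and (a) follows.

{\bf Step three}: proof of (b).\\
Take $z=(1+\varepsilon)^{-1}$ and $b=(1+\varepsilon)^2$. The coefficient of $Y^2$ is at most $(1+\varepsilon)^3/2\leq a:=\frac12+2\varepsilon\leq1$. Because $\varepsilon^3N\geq N^{1/4}$, the last term of the sum in~\eqref{eq:master} gives
\[
\E\, e^{aY^2}\geq\tfrac12\sqrt{1-z^2}\,(1+\varepsilon)^m\geq e^{2y_0},\qquad y_0:=c_0\varepsilon^3N,
\]
for a suitable $c_0$. If the inequality in (b) failed for all $y\geq y_0$, we would have
\[
\E\, e^{aY^2}\leq e^{ay_0}+\int_{y_0}^\infty ae^{ay}\,\Prob(Y^2\geq y)\,\dd y\leq e^{y_0}+\frac1\varepsilon<e^{2y_0}.
\]
So it holds for some $y\geq y_0$.

If this $y$ exceeds $N^{3/2}$, then $|Y|\geq N^{3/4}$ at some point of the sphere. As $Y$ is $K\sqrt M$-Lipschitz in $\phi$, we have $Y^2\geq N^{3/2}/4$ on a cap of radius $M^{-1/2}$. By (F3) the cap has probability $e^{-O(N\log N)}$, so we may take $y=N^{3/2}/4$ instead.
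\end{proof}

By part (b), one term can lower $\log\|S\|$ by $y/(2M)$ with probability about $e^{-y/2}$. This is the factor by which the volume of the ball of radius $\|S\|$ shrinks. Repeating the step gives the next result.

\begin{proposition}\label{prop:descent}
Let $0<\delta\leq1$ and the integer $r$ depend on $N$, and put $L=\log(e/\delta)$. Suppose that $L=O(\log N)$, $r\log N=o(M)$ and $r/(R_*L^4)\to\infty$. Then
\[
\mu_r\big(\B(S,\delta)\big)\geq e^{-o(M)}\delta^M\qquad\text{for all }\|S\|\leq1 .
\]
\end{proposition}

\begin{proof}
Set
\[
\varepsilon=\max\Big\{N^{-1/4},\Big(\frac{2LR_*}{c_0r}\Big)^{1/3}\Big\},\qquad
y_0=c_0\varepsilon^3N,\qquad a=\tfrac12+3\varepsilon .
\]
The hypotheses give $\varepsilon L\to0$, and by construction $ry_0\geq2ML$. Define residuals by $S_0=S$ and $S_j=S_{j-1}-(S_{j-1}\cdot\theta_j)\theta_j$. Their norms do not increase. Put $\delta'=(1-1/M)\delta$ and $u(S)=M\log(\|S\|^2/\delta'^2)$. We claim that, for every starting tensor,
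\begin{equation}\label{eq:claim}
0<u(S)\leq jy_0\quad\Longrightarrow\quad\Prob(\|S_j\|\leq\delta')\geq e^{-a(u(S)+N^{3/2})}.
\end{equation}

For $j=0$ there is nothing to prove. For $j\geq1$, apply proposition~\ref{prop:one}(b) to $S/\|S\|$ to obtain $y$. With probability at least $e^{-ay}$ we have $\|S_1\|^2\leq(1-y/M)\|S\|^2$, and hence
\[
u(S_1)\leq u(S)-y\leq(j-1)y_0 .
\]
Given such a $\theta_1$, the probability of $\|S_j\|\leq\delta'$ is at least $e^{-a(u(S)-y+N^{3/2})}$. If $u(S_1)>0$, this follows from the induction hypothesis. If $u(S_1)\leq0$, the probability is one, while the claimed bound is at most one because $y\leq N^{3/2}$. Multiplying the two probabilities proves~\eqref{eq:claim}.

For $\|S\|\leq1$ we have $u(S)\leq2M\log(1/\delta)+4\leq ry_0$. Therefore
\[
\Prob(\|S_r\|\leq\delta')\geq\delta^Me^{-O(\varepsilon LM+N^{3/2})}=\delta^Me^{-o(M)},
\]
which is trivially true also when $u(S)\leq0$. On this event, all weights with $|\lambda_j-S_{j-1}\cdot\theta_j|\leq\delta/(Mr)$ satisfy $\|S-\sum_j\lambda_j\theta_j\|\leq\delta$. They fill a cube of volume $e^{-O(r\log N)}=e^{-o(M)}$.
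\end{proof}

We now pass from balls to an inequality between measures, and from short decompositions to long ones.

\begin{proposition}\label{prop:dom}
Uniformly for $R_*\log^5N\leq R<M$,
\begin{equation}\label{eq:dom}
\mu_R\geq e^{-o(M)}H_R\,k_R(S)\,\dd S .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step one}: one small rank.\\
Take $r_0$, $\eta$ and $\nu$ from lemma~\ref{lem:smooth}. Put $r=\lfloor\frac12R_*\log^5N\rfloor$ and $t_0=r_0+r\leq R_*\log^5N$. By that lemma and~\eqref{eq:conv}, $\mu_{t_0}$ dominates the measure with density
\[
e^{-o(M)}\int\frac{\mu_r\big(\B(S-S',\eta)\big)}{\omega_M\eta^M}\,\dd\nu(S').
\]
Proposition~\ref{prop:descent} applies with $\delta=\eta$. It shows that this density is at least $e^{-o(M)}/\omega_M$ when $\|S\|\leq1-1/M$.

On the shell $(1-1/M)^2<\|S\|\leq1-1/M$ we have $k_{t_0}\leq C/\omega_M$, because $t\omega_t$ is bounded. So $\mu_{t_0}\geq e^{-o(M)}k_{t_0}\dd S$ on the shell. Both measures are homogeneous of degree $t_0$, and dilates of the shell partition the nonzero tensors. The inequality therefore holds everywhere. Since $t_0=o(M)$, we have $H_{t_0}=e^{o(M)}$, and~\eqref{eq:dom} holds at $R=t_0$.

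{\bf Step two}: adding a term.\\
Let $2\leq t\leq M-2$ and $S\neq0$, and put $\xi=S\cdot\theta/\|S\|$. The convolution of $k_t\,\dd S$ with $\mu_1$ has density $\E\int k_t(S-\lambda\theta)\dd\lambda$. We use $t\omega_t=2\pi^{t/2}/\Gamma(t/2)$ and
\[
\int_{\mathbb R}(p^2+\lambda^2)^{-n/2}\dd\lambda=\sqrt\pi\,\frac{\Gamma(\frac{n-1}2)}{\Gamma(\frac n2)}\,p^{1-n},
\]
with $n=M-t$ and $p^2=\|S\|^2(1-\xi^2)$. The density becomes
\[
k_{t+1}(S)\,\frac{\Gamma(\frac{t+1}2)\,\Gamma(\frac{M-t-1}2)}{\Gamma(\frac t2)\,\Gamma(\frac{M-t}2)}\;\E\,(1-\xi^2)^{-(M-t-1)/2}.
\]
Log-convexity of $\Gamma$ gives $\sqrt{s-1/2}\leq\Gamma(s+\frac12)/\Gamma(s)\leq\sqrt s$ for $s\geq\frac12$. So the quotient of gamma functions is at least $\sqrt{(t-1)/(M-t)}$. For the expectation, use $(1-\xi^2)^{-1}\geq e^{\xi^2}$ and proposition~\ref{prop:one}(a) with $\tau=(t+1)/M$. We obtain
\[
(k_t\,\dd S)*\mu_1\geq\kappa_t\Big(1-\frac tM\Big)^{-1/2}k_{t+1}\,\dd S,\qquad
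\kappa_t=\Big(1-\frac1N\Big)\sqrt{\frac{t-1}{t+1+MN^{-1/4}}}.
\]
The total loss is small:
\[
\sum_{t=2}^{M-2}\log\frac1{\kappa_t}\leq\frac{2M}N+\frac M2\int_0^1\log\Big(1+\frac{2N^{-1/4}}s\Big)\dd s=o(M).
\]
Iterating from $t=t_0$ to $t=R-1$ proves~\eqref{eq:dom}.
\end{proof}

\section{Convergence and value of \texorpdfstring{$G_R$}{GR}}\label{sec:G}
To compare~\eqref{eq:dom} with the average~\eqref{eq:Z}, we need to know that nearly dependent configurations do not make $g_R$ much larger than $H_R$.

\begin{proposition}\label{prop:G}
For large $N$ and $1\leq R\leq M-3K^2R_*$, the constant $G_R$ is finite and $g_R=e^{o(M)}H_R$, uniformly in $R$. Equivalently, with $\alpha=R/M$,
\begin{equation}\label{eq:Gvalue}
G_R=\Big(\frac{\pi^{(N+1)/2}}{\Gamma(N/2)}\Big)^{R}
\exp\Big(\frac M2\big[\alpha+(1-\alpha)\log(1-\alpha)\big]+o(M)\Big).
\end{equation}
\end{proposition}

\begin{proof}
By Gram--Schmidt, $D_R=\prod_{t=0}^{R-1}\|\Pi_t\theta_{t+1}\|$, where $\Pi_0$ is the identity. The projector $\Pi_t$ has rank $M-t>3K^2R_*$ and is independent of $\theta_{t+1}$. Integrate out $\theta_R,\theta_{R-1},\dots$ in turn, using lemma~\ref{lem:negative}. A factor with $M-t\geq M/\sqrt N$ contributes at most $(1+CN^{-1/8})(1-t/M)^{-1/2}$. There are at most $M/\sqrt N$ other factors, and each contributes at most $CM$. Hence $g_R\leq e^{o(M)}H_R$.

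For $R\geq R_*\log^5N$, evaluating~\eqref{eq:dom} on $\B(0,1)$ gives $g_R\geq e^{-o(M)}H_R$. For smaller $R$ the same bound follows from $D_R\leq1$ and $H_R=e^{o(M)}$. Finally, \eqref{eq:Gvalue} follows from~\eqref{eq:G}, \eqref{eq:H} and Stirling's formula.
\end{proof}

We can now prove the central result.

\begin{proposition}\label{prop:main}
Fix $K\geq2$. Let $R=R(N)$ satisfy $R/R_*\to\infty$ and $R\leq M-3K^2R_*$. Then, for each fixed $\Delta>0$,
\begin{equation}\label{eq:main}
e^{-o(M)}\Z_R(\Delta)\leq\inf_{\|Q\|=1}\V_R(Q,\Delta)\leq\Z_R(\Delta).
\end{equation}
If moreover $R\geq R_*\log^5N$, the error term is uniform over all $\Delta>0$.
\end{proposition}

\begin{proof}
The upper bound holds because $\Z_R$ is the mean. If $R\geq R_*\log^5N$, propositions~\ref{prop:dom} and~\ref{prop:G} give
\begin{equation}\label{eq:measure}
\mu_R\geq e^{-o(M)}g_R\,k_R(S)\,\dd S .
\end{equation}
Evaluate this on $\B(Q,\sqrt\Delta)$ and use~\eqref{eq:slice} and~\eqref{eq:Z}. The lower bound follows, with an error independent of $\Delta$.

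It remains to treat fixed $\Delta$ along those $N$ for which $R<R_*\log^5N$. Put $\delta=\min(1,\sqrt\Delta)$. Proposition~\ref{prop:descent} with $r=R$ gives
\[
\V_R(Q,\Delta)\geq A^Re^{-o(M)}\delta^M .
\]
On the other hand, $g_R=e^{o(M)}$, and the beta density gives $\Prob(B_R\leq\Delta)\leq2M^{R/2}\delta^{M-R}$. So~\eqref{eq:Z} yields $\Z_R(\Delta)\leq A^Re^{o(M)}\delta^M$.
\end{proof}

Together with Markov's inequality, this also determines the volume of a typical tensor. Under the same hypotheses, for every fixed $\gamma>0$ and all large $N$,
\[
\big|\log\V_R(Q,\Delta)-\log\Z_R(\Delta)\big|\leq\gamma M
\]
for all unit $Q$ outside a fraction $e^{-\gamma M}$ of the sphere.

\section{Examples and comparison with the average}\label{sec:limits}
We first ask how far above the average a tensor can lie. For $0<\alpha<1$ and $s\geq0$, define
\[
I_\alpha(s):=\frac12\min_{\substack{0<q<1\\ sq<1}}
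\Big[(1-\alpha)\log\frac{1-\alpha}q+\alpha\log\frac\alpha{1-q}-\alpha\log(1-sq)\Big].
\]
The first two terms form a relative entropy, and the bracket tends to infinity at both ends of the range of $q$. Hence $I_\alpha$ is continuous and strictly increasing, with $I_\alpha(0)=0$. If $R/M\to\alpha$ and $s_N\to s$, Laplace's method for the beta integral gives
\begin{equation}\label{eq:laplace}
\frac1M\log\E(1-s_NB_R)_+^{R/2}\longrightarrow-I_\alpha(s).
\end{equation}

\begin{proposition}\label{prop:peak}
Let $R/M\to\alpha\in(0,1)$, and fix $\Delta>0$ and $d\geq0$. Let $P$ be a sum of $\ell\leq R_*/\log^2N$ unit rank-one tensors with weights in $[-1,1]$, and let $W$ be a uniformly random unit tensor. Then
\begin{equation}\label{eq:interp}
\frac1M\log\frac{\V_R(P+dW,\Delta)}{\C_R(\Delta)}\longrightarrow-I_\alpha(d^2/\Delta)
\end{equation}
in probability. Moreover,
\begin{equation}\label{eq:sup}
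\sup_{\|Q\|=1}\V_R(Q,\Delta)=e^{-o(M)}\C_R(\Delta)=e^{(I_\alpha(1/\Delta)+o(1))M}\Z_R(\Delta),
\end{equation}
and every unit tensor of rank one attains the supremum to this accuracy.
\end{proposition}

\begin{proof}
Fix the $\theta_i$. The vector $\Pi_RW$ has a density proportional to $(1-|y|^2)_+^{R/2-1}$ on a space of dimension $M-R$. By Anderson's inequality (F5), the mean over $W$ of $(\Delta-\|\Pi_R(P+dW)\|^2)_+^{R/2}$ is largest at $P=0$. For $d=0$ this is immediate. Then~\eqref{eq:slice} and~\eqref{eq:C} give
\[
\E_W\V_R(P+dW,\Delta)\leq\C_R(\Delta)\,\E\big(1-d^2B_R/\Delta\big)_+^{R/2}.
\]
Markov's inequality and~\eqref{eq:laplace} yield the upper bound in~\eqref{eq:interp}.

For the lower bound, keep the first $\ell$ weights and directions within $M^{-3}$ of those of $P$. Their sum is then within $1/M$ of $P$. By (F3), this has measure at least $e^{-O(\ell N\log N)}=e^{-o(M)}$. Therefore, for every unit $W$,
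\[
\mu_R\big(\B(P+dW,\sqrt\Delta)\big)\geq e^{-o(M)}\mu_{R-\ell}\big(\B(dW,\sqrt\Delta-1/M)\big).
\]
Apply~\eqref{eq:measure}, \eqref{eq:beta} and~\eqref{eq:laplace} at rank $R-\ell$. Since $\omega_{R-\ell}=e^{o(M)}\omega_R$, and $g_{R-\ell}=e^{o(M)}g_R$ by proposition~\ref{prop:G}, this gives the lower bound in~\eqref{eq:interp}.

Finally, \eqref{eq:slice} shows that $\V_R(Q,\Delta)\leq\C_R(\Delta)$ for every $Q$. The case $d=0$, $\ell=1$ now gives the first equality in~\eqref{eq:sup}. The second follows from~\eqref{eq:Z} and~\eqref{eq:laplace}.
\end{proof}

Take $P$ of rank one and norm $\sqrt{1-d^2}$, so that $\|P+dW\|\to1$. As $d$ runs from $0$ to $1$, the limit~\eqref{eq:interp} takes every value between the exponents of the supremum and the infimum.

The second example shows that below the scale $R_*$ the average is carried by exceptional tensors. The method of counting sign patterns goes back to Warren~\cite{War}.

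\begin{proposition}\label{prop:zero}
For every $0<\beta<1$ there are $\Delta_0,c>0$, depending on $\beta$ and $K$, with the following property. If $N$ is large, $R\leq\beta R_*$ and $\Delta\leq\Delta_0$, then $\V_R(Q,\Delta)=0$ for all unit $Q$ outside a fraction $e^{-cM}$ of the sphere.
\end{proposition}

\begin{proof}
Put $\beta'=(1+\beta)/2$ and $\gamma=(1-\beta')/2$. Fix an orthonormal basis of the tensor space, and cut $\mathbb R$ into $h\geq2$ intervals of equal standard Gaussian mass. The \emph{word} of a tensor is the list of the intervals containing its $M$ coordinates.

The coordinates of $\Phi=\sum_{i\leq R}\lambda_ix_i^{\otimes K}$ are polynomials of degree $K+1$ in $(N+1)R\leq\beta'M$ variables. Add dummy variables to make $\lfloor\beta'M\rfloor$ of them. Applying (F6) to the differences between coordinates and cut points, we see that such tensors have at most $(Ch)^{\beta'M}$ words, where $C=150(K+1)$. Fix $h$ so large that $2Ch^{-\gamma}\leq\frac12$.

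Write $Q=Z/\|Z\|$ with $Z$ standard Gaussian. The word of $Z$ is uniform among $h^M$ possibilities. The probability that it differs in at most $\gamma M$ places from the word of some $\Phi$ is therefore at most
\[
(Ch)^{\beta'M}\,2^Mh^{\gamma M}h^{-M}\leq2^{-M}.
\]

Choose $\rho>0$ so that a Gaussian variable lies within $\rho$ of a cut point with probability at most $\gamma/4$. Except with exponentially small probability, $\|Z\|^2\leq2M$ and at most $\gamma M/2$ coordinates of $Z$ lie within $\rho$ of a cut point. Suppose that this holds and that $\V_R(Q,\Delta)>0$. After rescaling, some $\Phi$ satisfies $\|Z-\Phi\|^2\leq2\Delta M$. If $\Delta\leq\Delta_0:=\gamma\rho^2/4$, at most $\gamma M/2$ coordinates of $Z-\Phi$ exceed $\rho$ in size. The two words then differ in at most $\gamma M$ places, which is the unlikely event above.
\end{proof}

\section{Generic tensors}\label{sec:generic}
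For non-symmetric tensors, called generic in~\cite{OS}, we have $M=N^K$ and $R_*=N^{K-1}$. Now $\theta=\phi^{(1)}\otimes\dots\otimes\phi^{(K)}$ has independent factors, and $A$ is the $K$-th power of the area of the hemisphere. Propositions~\ref{prop:one}--\ref{prop:peak} hold as stated, with prefactor $(\sqrt\pi A)^R$ in~\eqref{eq:Gvalue}. Proposition~\ref{prop:zero} holds for $R\leq\beta R_*/K$. The proofs need only the following changes.
\begin{itemize}
\item The Gaussian vector is $x=(x^{(1)},\dots,x^{(K)})\in\mathbb R^{KN}$. Replace $x^{\otimes K}$ by $\bigotimes_kx^{(k)}$ and $|x|^K$ by $\prod_k|x^{(k)}|$. Caps and concentration refer to a product of $K$ spheres.
\item In proposition~\ref{prop:one}, take $X=S\cdot\bigotimes_kx^{(k)}$. This is a form of degree $K$ and norm one, and $X^2=Y^2\prod_k(|x^{(k)}|^2/N)$. In place of~\eqref{eq:second} we have exactly $\E(S\cdot\theta)^2=\|S\|^2/M$.
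\item In lemma~\ref{lem:smooth}, impose the bounds on $|x_i|$ on each factor. Bound $JJ^T$ from below using only the derivatives in the $x_i^{(1)}$, and apply (F4) to the product of the other $K-1$ factors.
\item In lemma~\ref{lem:negative}, choose $S_j$ in $\bigotimes_k\{v_1^{(k)},\dots,v_{j-1}^{(k)}\}^\perp$, whose codimension is again at most $(j-1)KR_*$. Let $(v_j^{(k)})_k$ maximise $|S_j\cdot\theta|$, and put $v_j=K^{-1/2}(v_j^{(1)},\dots,v_j^{(K)})$. The leading coefficients change by the constant $K^{-K/2}$.
\item In proposition~\ref{prop:zero} there are $(KN+1)R$ variables.
\end{itemize}

\section{Conclusions and discussions}\label{sec:conclusion}
At $w=1$ and large $N$, and for the ranks of proposition~\ref{prop:main}, the averaged formula of~\cite{OS} gives to exponential order the volume of a typical tensor and a lower bound for every tensor. When $R/N_Q\to\alpha\in(0,1)$, the two functions $\Z_R$ and $\C_R$ introduced there are, to that order, the two ends of the range of $\V_R$. Their ratio, proposed in~\cite{OS} as an indicator of how hard it is to find a decomposition, is thus the ratio between the hardest and the easiest unit tensor.

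Inequality~\eqref{eq:measure} can be integrated against any nonnegative function. In its range of ranks it applies, for example, to the smeared amplitude $\int e^{-\kappa\|Q-S\|^2}\dd\mu_R(S)$, which is of the type that motivated~\cite{OS}. For no $\kappa>0$ can this amplitude fall below its spherical mean by more than the factor $e^{-o(N_Q)}$.

Two cases are not settled here. The first is the window in which $R$ is at least the parameter-counting rank but only a bounded multiple of it. The second is $w\neq1$. The matrix model of the CTM~\cite{LS,OS20} combines the two, since it has $w=N/3$ and $R$ of order $N^2$, and our results do not apply to it.

\appendix
\section{Lemmas}\label{app:lemmas}
For a real polynomial, put $[\sum_\alpha c_\alpha x^\alpha]^2:=\sum_\alpha\alpha!\,c_\alpha^2$, where $\alpha$ runs over multi-indices. For a symmetric tensor, $[S\cdot x^{\otimes K}]^2=K!\,\|S\|^2$. The first lemma is a short consequence of the identity in~\cite{NS,Rez}.

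\begin{lemma}\label{lem:monic}
Let $X$ be a real form of degree $K\geq1$ with $[X]=1$, and let $x$ be a standard Gaussian vector. Every monic polynomial $p$ of degree $k$ satisfies $\E\,p(X(x))^2\geq k!$.
\end{lemma}

\begin{proof}
Expand $p(X)$ in the orthogonal polynomials $\prod_a\He_{\alpha_a}(x_a)$, whose squared norms are $\alpha!$. The coefficients with $|\alpha|=Kk$ are the monomial coefficients of $X^k$. Hence $\E\,p(X)^2\geq m_k:=[X^k]^2$.

In the inner product belonging to $[\,\cdot\,]$, multiplication by a polynomial $f$ is adjoint to $f(\partial)$. Writing $X^{(\alpha)}=\partial^\alpha X$, Leibniz's rule gives
\[
[Xf]^2=\big\langle f,X(\partial)(Xf)\big\rangle=\sum_\alpha\frac1{\alpha!}\big[X^{(\alpha)}(\partial)f\big]^2 .
\]
Take $f=X^{k-1}$ with $k\geq2$. The terms with $|\alpha|=K$ add up to $m_{k-1}$. The term $\alpha=0$ is at least $m_{k-1}^2/m_{k-2}$ by Cauchy--Schwarz, because $\langle X(\partial)X^{k-1},X^{k-2}\rangle=m_{k-1}$. So
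\[
\frac{m_k}{m_{k-1}}\geq1+\frac{m_{k-1}}{m_{k-2}} .
\]
Since $m_0=m_1=1$, we get $m_k\geq k!$.
\end{proof}

The length and direction of $x$ are independent. The case $p(X)=X$ therefore gives, in every degree $K\geq1$,
\begin{equation}\label{eq:second}
\E(S\cdot\theta)^2\geq\frac{K!\,\|S\|^2}{N(N+2)\cdots(N+2K-2)}\geq\Big(1-\frac CN\Big)\frac{\|S\|^2}M .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $r_0=\lceil R_*\log^2N\rceil$. There are $\eta=N^{-C}$ and a probability measure $\nu$ on $\B(0,1/M)$ such that
\[
\mu_{r_0}\geq e^{-o(M)}\,\nu*U_\eta,
\]
where $U_\eta$ is the uniform probability measure on $\B(0,\eta)$.
\end{lemma}

\begin{proof}
Let $x=(x_1,\dots,x_{r_0})$ consist of independent standard Gaussian vectors with directions $\phi_i$. Put $F(x)=\sum_ix_i^{\otimes K}$, and let $J$ be its derivative. For large $N$ the density of $|x_i|^K$ is at most one, so the law of $F(x)$ is at most $\mu_{r_0}$.

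Apply (F4) to the rank-one projectors onto $\phi_i^{\otimes(K-1)}$ in ${\rm Sym}^{K-1}(\mathbb R^N)$. By~\eqref{eq:second} in degree $K-1$, the mean of their sum is at least $c\log^2N$ times the identity. So with probability $1-o(1)$ their sum is at least the identity, and also $1<|x_i|<N$ for all $i$. Writing $S_a$ for the slices of a tensor $S\neq0$, we then have
\[
|J^TS|^2=K^2\sum_{i,a}\big(S_a\cdot x_i^{\otimes(K-1)}\big)^2>\|S\|^2 .
\]
Thus the open set $\Omega=\{x:\ \max_i|x_i|<N,\ JJ^T>1\}$ has probability at least $\frac12$.

The dimensions, and the first two derivatives of $F$ within unit distance of $\Omega$, are bounded by a power of $N$. Hence $JJ^T\geq\frac12$ within some distance $N^{-C_1}$ of $\Omega$. There the vector field $v=J^T(JJ^T)^{-1}T$ and its first derivatives are at most $N^{C_2}\|T\|$, for any tensor $T$.

If $\|T\|\leq N^{-C_3}$ with $C_3$ large, the flow of $v$ starting in $\Omega$ stays in this neighbourhood until time one. The time-one map is injective, and it adds $T$ to $F$ because $Jv=T$. The flow changes Gaussian measure at the logarithmic rate $\operatorname{div}v-x\cdot v$, hence by a factor of at most two if $C_3$ is large. For every Borel set $E$ it follows that
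\[
\mu_{r_0}(E)\geq\Prob(F\in E)\geq\tfrac14\,\Prob(F+T\in E\mid\Omega).
\]
On $\Omega$ we have $\|F\|\leq r_0N^K$. Put $s=(Mr_0N^K)^{-1}$, and let $\nu$ be the law of $sF$ given $\Omega$. Choose $\eta=N^{-C}\leq sN^{-C_3}$. Rescaling by~\eqref{eq:conv} and averaging over $\|T\|\leq\eta/s$ gives $\mu_{r_0}\geq\frac14s^{r_0}\,\nu*U_\eta$. Finally, $s^{r_0}=e^{-o(M)}$.
\end{proof}

Small-ball estimates for projections of $x^{\otimes K}$ are familiar from smoothed analysis; see for instance~\cite{BCPV}. We need a negative moment with the sharp leading constant.

\begin{lemma}\label{lem:negative}
Let $\Pi$ be an orthogonal projector on the tensor space, of rank $u\geq3K^2R_*$. Then $\E\|\Pi\theta\|^{-1}\leq CM$. If $u\geq M/\sqrt N$, then
\[
\E\|\Pi\theta\|^{-1}\leq(1+CN^{-1/8})\sqrt{M/u}.
\]
\end{lemma}

\begin{proof}
We construct unit tensors $S_j$ in the range of $\Pi$, and orthonormal vectors $v_j$, for $j=1,\dots,3K$. The space ${\rm Sym}^K(\{v_1,\dots,v_{j-1}\}^\perp)$ has codimension at most
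\[
(j-1)\binom{N+K-2}{K-1}\leq(j-1)KR_*<u .
\]
So it contains a unit tensor $S_j$ from the range of $\Pi$. Let $v_j$ maximise $|S_j\cdot v^{\otimes K}|$ over unit vectors $v$. It is orthogonal to $v_1,\dots,v_{j-1}$, and by~\eqref{eq:second} the maximum is at least $(2M)^{-1/2}$.

Let $x$ be standard Gaussian, with coordinates $x_j=x\cdot v_j$ in an orthonormal basis extending the $v_j$. The form $S_j\cdot x^{\otimes K}$ does not involve $x_1,\dots,x_{j-1}$. As a polynomial in $x_j$ it has degree $K$, with leading coefficient of size at least $(2M)^{-1/2}$. Its absolute value can be at most $s$ only if $x_j$ is within $(s\sqrt{2M})^{1/K}$ of one of its $K$ complex roots. Integrating over $x_1,\dots,x_{3K}$, in this order, gives
\[
\Prob\big(\|\Pi x^{\otimes K}\|\leq s\big)\leq\Prob\big(|S_j\cdot x^{\otimes K}|\leq s\text{ for all }j\big)\leq C(s\sqrt M)^3 .
\]
Hence $\E\|\Pi x^{\otimes K}\|^{-2}\leq CM$. Dividing by $\E|x|^{-2K}\geq N^{-K}$, we find that $f=\|\Pi\theta\|$ satisfies
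\begin{equation}\label{eq:neg2}
\E f^{-2}\leq CM^2 .
\end{equation}
This proves the first claim.

Now let $u\geq M/\sqrt N$. Summing~\eqref{eq:second} over an orthonormal basis of the range of $\Pi$ gives $\E f^2\geq(1-C/N)u/M$. The function $f$ is $K$-Lipschitz in $\phi$, so by (F3) its variance is at most $C/N$. Thus $\E f\geq(1-CN^{-1/2})\sqrt{u/M}$. Apply (F3) with the deviation $N^{-3/8}\leq N^{-1/8}\sqrt{u/M}$. It shows that $f\geq(1-CN^{-1/8})\sqrt{u/M}$, except with probability $2e^{-cN^{1/4}}$. By Cauchy--Schwarz and~\eqref{eq:neg2}, the exceptional event contributes at most $CMe^{-cN^{1/4}}$ to $\E f^{-1}$, which is negligible.
\end{proof}

\section{Standard formulae and inequalities}\label{app:formulae}
\begin{description}
\item[(F1) Mehler's formula~\cite{Jan}.] For real $s$ and $0\leq z<1$,
\[
\sum_{k\geq0}\frac{z^k}{k!}\He_k(s)^2=\frac1{\sqrt{1-z^2}}\exp\Big(\frac{zs^2}{1+z}\Big).
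\]
\item[(F2) Hypercontractivity~\cite{Jan}.] A polynomial $f$ of degree at most $n$ in independent Gaussian variables satisfies $\E f^4\leq9^n(\E f^2)^2$.
\item[(F3) Spheres~\cite{Led}.] A cap of Euclidean radius $\rho\leq1$ in $S^{N-1}$ has probability at least $(\rho/3)^N$. A $K$-Lipschitz function $f$ on $S^{N-1}$, or on a product of $K$ such spheres, satisfies $\Prob(|f-\E f|\geq s)\leq2e^{-cNs^2}$.
\item[(F4) Matrix Chernoff bound~\cite{Tro}.] Let $Z$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most one, and let $m$ be the smallest eigenvalue of $\E Z$. The smallest eigenvalue of $Z$ exceeds $m/2$ with probability at least $1-ne^{-m/8}$.
\item[(F5) Anderson's inequality~\cite{And}.] Suppose that a function $f\geq0$ and the density of a random vector $Z$ are both even and have convex superlevel sets. Then $\E f(Z+a)\leq\E f(Z)$ for every $a$.
\item[(F6) Sign patterns~{\cite[Theorem 6.2.1]{Mat}}.] For $m\geq n\geq2$, a list of $m$ real polynomials of degree at most $D$ in $n$ variables takes at most $(50Dm/n)^n$ sign patterns in $\{-,0,+\}^m$.
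\end{description}

\end{document}
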